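# Near-optimal iteration complexity of generalized iteratively reweighted least squares algorithms for convex functionals

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized iteratively reweighted least squares (GIRLS) algorithm minimizes a convex functional $F$ on a closed convex set by smoothing $F$ and repeatedly minimizing a global quadratic majorant. Bissantz, Dümbgen, Munk and Stratmann proved that the iteration converges. Let $F$ be $L$-Lipschitz on a ball of radius $R$ in $\mathbb R^d$ containing a minimizer and the relevant level set, and put $M=LR/\varepsilon$. The known general bounds require of order $M^2$ steps for accuracy $\varepsilon$.

For every such $F$ we construct a regularization and majorants, independent of the constraint set, for which the iteration converges globally at a geometric rate and reaches accuracy $\varepsilon$ in $O(\sqrt d\,M\log M)$ steps. For constraint sets inside the ball, successive halving of the regularization parameter gives the error $O(\sqrt d\log(2d)\,LR/n)$ after $n$ steps.

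Conversely, for $d\ge2$ and large $M$, every fixed scheme chosen independently of the constraint set needs of order $M$ steps in the worst case. If it must also accommodate an arbitrary convex $L$-Lipschitz term that is left unchanged, it needs of order $M\min\{\sqrt d,M\}/\log M$ steps. In the latter setting the complexity of quadratic majorization is thus determined up to logarithmic factors. All bounds count quadratic subproblems, not arithmetic operations.

**AMS subject classification:** primary 90C25; secondary 65K05, 90C60, 62J05

**Keywords:** reweighted least squares, majorization-minimization, quadratic approximation, self-concordant barrier, iteration complexity, lower bounds

# 1 Introduction

Many estimators in robust and shape constrained regression minimize a functional

$$\Phi(m)=F(m)+H(m),\qquad m\in\mathcal C .\tag{1}$$

Here $F:\mathbb R^d\to\mathbb R$ is convex and possibly nonsmooth, $\mathcal C$ is nonempty, closed and convex, and $H$ is a convex term which the algorithm leaves unchanged. The case $H=0$ is the setting of Bissantz, Dümbgen, Munk & Stratmann (2009), cited below as BDMS. For a fixed regularization parameter $\delta$, their **GIRLS algorithm** has two parts.

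PRELIMINARY STEP: Choose a smooth approximation $F_\delta$ of $F$ and positive definite matrices $B(f)$ such that, for all $m\in\mathbb R^d$,

$$F_\delta(m)\le G_\delta(f,m):=F_\delta(f)+\nabla F_\delta(f)^\top(m-f)+\tfrac12(m-f)^\top B(f)(m-f).\tag{2}$$

ITERATION: Starting from $m^{(0)}\in\mathcal C$, compute

$$m^{(k+1)}:=\operatorname*{argmin}_{m\in\mathcal C}\ \bigl\{G_\delta(m^{(k)},m)+H(m)\bigr\}.\tag{3}$$

The main result of BDMS, their Theorem 2, states that (3) converges to the minimizer of $F_\delta$ on $\mathcal C$. It gives no rate, and their Theorem 5 gives an asymptotic rate in the unconstrained case only. No uniform rate can hold for all majorants, since $B$ may be multiplied by any large constant. The quantitative question is therefore how fast (3) is when $F_\delta$ and $G_\delta$ are chosen well.

Let $F$ be $L$-Lipschitz on a ball of radius $R$ which contains a minimizer and the initial level set, and let $M=LR/\varepsilon$. The general rates for majorization algorithms (Beck & Teboulle 2009, Mairal 2015) and for reweighted least squares (Beck 2015) are of order $1/k$, with a constant inversely proportional to the smoothing error. They lead to $O(M^2)$ steps for accuracy $\varepsilon$. To our knowledge no better bound has been published for (3) with general convex $F$.

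Stronger results are known for special functionals. These include the $\ell_1$ and nuclear norms under null space conditions (Daubechies et al. 2010; Kümmerle, Mayrink Verdun & Stöger 2021; Kümmerle, Masak & Stöger 2026), the $p$-Poisson energy (Diening et al. 2020), and $\ell_1$ and $\ell_\infty$ regression with modified reweighting rules (Ene & Vladu 2019).

We treat arbitrary convex $F$, with $H$ convex and $L$-Lipschitz. We construct $F_\delta$ and $G_\delta$ for which (3) converges geometrically from the first step on, and needs $O(\sqrt d\,M\log M)$ steps. We also prove lower bounds for all regularizations and all quadratic majorants that are fixed before $\mathcal C$ and $H$ are given. Let $\mathcal N(d,M)$ be the number of steps that the best such scheme needs, in the worst case over $F$, $H$, sets $\mathcal C$ inside the ball and starting points. For $d\ge2$ and large $M$ we obtain, with universal constants,

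$$c\,\frac{M\min\{\sqrt d,\,M\}}{\log M}\ \le\ \mathcal N(d,M)\ \le\ C\,M\min\{\sqrt d\log M,\ M\}.\tag{4}$$

Thus matrix weights reduce the exponent of $1/\varepsilon$ from two to one in fixed dimension. For $d\ge M^2$ they gain at most a logarithmic factor over scalar weights.

Several ingredients are borrowed. Dual smoothing is due to Nesterov (2005). Its version with self-concordant barriers was studied by Tran-Dinh, Li & Cevher (2014), and Adeoye & Bemporad (2023) use a related smoothing. Adding a quadratic term on both the dual and the primal side follows Devolder, Glineur & Nesterov (2012). Newton-type methods with a stable Hessian were analyzed by Karimireddy, Stich & Jaggi (2018) and Doikov (2023); their quadratic models need not be global majorants. Bregman distances as Lyapunov functions appear in Chen & Teboulle (1993) and Alvarez, Bolte & Brahic (2004), and the adaptive construction of hard instances goes back to Nemirovski & Yudin (1983). What we add is a global majorant with curvature factor of order $\sqrt d\,M$, a contraction estimate that loses no further factor, and the lower bounds.

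Our results concern the iteration (3). Methods that give up majorization at the current iterate, such as accelerated smoothing or interior point methods, can be faster.

Section 2 explains the construction for the absolute value. Section 3 contains the main theorem and a rule for decreasing $\delta$. Section 4 proves the lower bounds, and Section 5 gives explicit weights for two regression problems.

# 2 The absolute value: a first example

Let $d=1$ and $F(m)=|m|$. With $a=(m^2+\delta^2)^{1/2}$, consider the regularization $h(m)=a-\delta\log(a+\delta)$. Then

$$\frac{h'(m)}{m}=\frac1{a+\delta},\qquad h''(m)=\frac{\delta}{a(a+\delta)} .$$

The first quantity is the classical weight, which is an admissible curvature for $h$ (BDMS, Lemma 1). It satisfies

$$\frac{h'(m)}m\le\Bigl(\frac{h''(m)}\delta\Bigr)^{1/2}\le\frac{h''(m)+\delta}{2\delta}.$$

So for $F_\delta(m)=h(m)+\delta m^2/2$, the second derivative times $(2\delta)^{-1}$ defines a global majorant. The classical weight relies on the symmetry of $h$. The new one involves only a Hessian and has an analogue for every convex functional.

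# 3 The GIRLS algorithm with barrier weights

## 3.1 Main theorem and convergence analysis

Let $\|\cdot\|$ be the Euclidean norm and $\mathbb B:=\{m:\|m\|\le R\}$. Throughout, $F$ is convex on $\mathbb R^d$ and $L$-Lipschitz on $\mathbb B$, and $H$ is convex and $L$-Lipschitz on $\mathcal C$. Every convex $F$ satisfies this for some $L$. We use the terminology of BDMS.

**Definition 1.** A functional $F_\delta$ on $\mathbb R^d$ is *regular* if it is strictly convex, continuously differentiable and coercive. A *quadratic approximation of $F_\delta$ from above* is a functional $G_\delta$ satisfying (2), where $B(f)$ is symmetric, positive definite and continuous in $f$.

A convex $C^3$ function $\chi$ is *self-concordant* if $|D^3\chi[u,u,u]|\le2(D^2\chi[u,u])^{3/2}$ and it tends to infinity at the boundary of its open domain. It is a *$\nu$-barrier* for the closure of its domain if also $(D\chi[u])^2\le\nu D^2\chi[u,u]$.

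We need the following standard facts (Nesterov 2004, Chapter 4; Nesterov & Nemirovskii 1994, Chapter 2). Suppose that $D^2\chi$ is positive definite. Write $\|u\|_x=(D^2\chi(x)[u,u])^{1/2}$ and $r=\|u\|_x$.

- **(S1)** The difference $\chi(x+u)-\chi(x)-\nabla\chi(x)^\top u$ is at least $r-\log(1+r)$. It is at most $r^2$ if $r\le1/2$.
- **(S2)** If $r<1$, then $x+u$ is in the domain and $(1-r)^2D^2\chi(x)\preceq D^2\chi(x+u)\preceq(1-r)^{-2}D^2\chi(x)$. By integration,
$$\bigl|\bigl(\nabla\chi(x+u)-\nabla\chi(x)-D^2\chi(x)u\bigr)^\top v\bigr|\le \frac{r^2}{1-r}\,\|v\|_x .$$
- **(S3)** The Legendre transform of $\chi$ is self-concordant. Affine substitutions and the addition of convex quadratic polynomials preserve self-concordance.
- **(S4)** If $\chi$ is a $\nu$-barrier for $K$, $x\in\operatorname{int}K$ and $x'\in K$, then $\chi((x+x')/2)\le\chi(x)+\nu\log2$. If moreover $\nabla\chi(x)^\top(x'-x)\ge0$, then $\|x'-x\|_x\le\nu+2\sqrt\nu$.

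We also use Theorem 2 of Lee & Yue (2021): every convex body in $\mathbb R^p$ has a $p$-barrier.

**Definition 2.** A *representation of $F$ with parameter $\nu\ge1$* consists of a convex body $K$, a $\nu$-barrier $\varphi$ for $K$, and affine maps $y,s,T$ such that

$$F(m)=\max_{z\in K}\ell(z,m)\quad\text{for }m\in\mathbb B,\qquad \ell(z,m):=y(z)^\top m-s(z),$$

and, for all $z,z'\in K$,

$$\|y(z)\|\le L,\qquad\|T(z)\|\le1,\qquad\|y(z)-y(z')\|\le L\|T(z)-T(z')\| .$$

Given a representation and $0<\delta\le LR$, put

$$\kappa:=LR/\delta,\qquad t:=\delta/\nu,\qquad \beta:=9\sqrt\nu\,\kappa,\qquad\psi:=\varphi+\nu\|T\|^2/2 .$$

Our regularization and weight matrices are

$$E_\delta(m):=\max_{z\in\operatorname{int}K}\{\ell(z,m)-t\psi(z)\},\qquad F_\delta(m):=E_\delta(m)+\frac{\delta\|m\|^2}{2R^2},\qquad B(f):=\beta\,D^2F_\delta(f).\tag{5}$$

They do not depend on $\mathcal C$ or $H$. Let $m_\delta^*$ be the minimizer of $\Phi_\delta:=F_\delta+H$ on $\mathcal C$, and write

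$$e_\delta:=\Phi_\delta-\Phi_\delta(m_\delta^*),\qquad e_0:=\Phi-\inf_{\mathcal C}\Phi,\qquad W_\delta(m,f):=F_\delta(m)-F_\delta(f)-\nabla F_\delta(f)^\top(m-f).$$

**Theorem 1.** (Regularization and approximation of $F$).

(i) $F$ has a representation with parameter $\nu=d+1$.

(ii) For any representation, $F_\delta$ is regular, and $F_\delta\to F$ uniformly on $\mathbb B$ as $\delta\searrow0$. The matrices $B(f)$ in (5) define a quadratic approximation of $F_\delta$ from above.

(iii) If $\mathbb B$ contains $m_\delta^*$ and a minimizer of $\Phi$ on $\mathcal C$, then $e_0\le2e_\delta+4\delta$ on $\mathcal C\cap\mathbb B$.

*Proof.* (i) Let $F^\circ(y):=\max_{m\in\mathbb B}\{y^\top m-F(m)\}$ and $\bar s:=1+\max_{\|y\|\le L}F^\circ(y)$. Then

$$K:=\{(y,s):\|y\|\le L,\ F^\circ(y)\le s\le\bar s\}$$

is a convex body in $\mathbb R^{d+1}$, so it has a $(d+1)$-barrier. Take $T=y/L$. On $\mathbb B$ we have $\max_K\ell(\cdot,m)\le F(m)$. At interior points equality is attained by a subgradient $y$ and $s=F^\circ(y)$. By continuity it holds on all of $\mathbb B$.

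(ii) The function $\psi$ is self-concordant, and it is a $2\nu$-barrier by $\|T\|\le1$ and the Cauchy–Schwarz inequality. Let $z_\delta(m)$ be the maximizer in (5) and $A$ the linear part of $y$. Differentiating the relation $t\nabla\psi(z_\delta(m))=\nabla_z\ell(z,m)$ gives

$$\nabla E_\delta=y(z_\delta),\qquad D^2E_\delta=A\bigl(tD^2\psi(z_\delta)\bigr)^{-1}A^\top.\tag{6}$$

Hence $E_\delta$ is $L$-Lipschitz. Since $tD^2\psi\succeq(\delta/L^2)A^\top A$, also $D^2E_\delta\preceq(L^2/\delta)I$. Consequently

$$(\delta/R^2)I\preceq D^2F_\delta\preceq(2L^2/\delta)I,\tag{7}$$

and $F_\delta$ is regular. Because $\psi$ is bounded below, $E_\delta$ converges pointwise to $\max_K\ell$. By convexity the convergence is uniform on $\mathbb B$.

Up to an affine term, $E_\delta/t$ is the Legendre transform of $\psi$ composed with an affine map. So $F_\delta/t$ is self-concordant by (S3). By (7), its local norm $|u|_f:=(u^\top D^2F_\delta(f)u/t)^{1/2}$ satisfies

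$$\sqrt\nu\,\|u\|/R\ \le\ |u|_f\ \le\ \sqrt{2\nu}\,\kappa\,\|u\|/R.\tag{8}$$

Let $r=|u|_f$. We have to show that $W_\delta(f+u,f)\le\beta tr^2/2$. For $r\le1/2$ this follows from (S1). For $r>1/2$, the Lipschitz property of $E_\delta$ and (8) yield

$$W_\delta(f+u,f)\le2L\|u\|+\frac{\delta\|u\|^2}{2R^2}\le\frac{4LR}{\sqrt\nu}\,r^2+\frac{tr^2}2=\Bigl(4\sqrt\nu\,\kappa+\frac12\Bigr)tr^2\le\frac{\beta tr^2}2 .$$

(iii) Let $m\in\mathbb B$ and $z\in\operatorname{int}K$. Insert into (5) the midpoint of $z$ and a maximizer of $\ell(\cdot,m)$. By (S4),

$$E_\delta(m)\ge\tfrac12\bigl(\ell(z,m)+F(m)\bigr)-t\psi(z)-2\delta\log2.\tag{9}$$

Take $z=z_\delta(m_\delta^*)$. By (6) and the first order optimality condition, $m_\delta^*$ also minimizes $\ell(z,m)+\delta\|m\|^2/(2R^2)+H(m)$ on $\mathcal C$. Call the minimal value $c_*$. Then $\Phi_\delta(m_\delta^*)=c_*-t\psi(z)$, and evaluation at a minimizer of $\Phi$ in $\mathbb B$ gives $c_*\le\min_{\mathcal C}\Phi+\delta/2$.

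For $m\in\mathcal C\cap\mathbb B$, (9) now implies $e_\delta(m)\ge(\Phi(m)-c_*)/2-2\delta\log2$. Thus $e_0\le2e_\delta+(4\log2+1/2)\delta$. $\square$

We can now state the main result. By Theorem 1 it applies to every convex $F$ with $\nu=d+1$.

**Theorem 2.** (Global geometric convergence of the GIRLS algorithm).

Let $F_\delta$ and $B$ be given by (5). Suppose that $\mathbb B$ contains a minimizer of $\Phi$ on $\mathcal C$ and the level set $\{m\in\mathcal C:\Phi_\delta(m)\le\Phi_\delta(m^{(0)})\}$. Then the iterates (3) satisfy, for all $k\ge0$,

$$e_\delta(m^{(k)})\le6LR\,\exp\Bigl(-\frac{k}{11\sqrt\nu\,\kappa}\Bigr),\qquad\|m^{(k)}-m_\delta^*\|^2\le12\kappa R^2\exp\Bigl(-\frac{k}{11\sqrt\nu\,\kappa}\Bigr).$$

In particular, $e_0(m^{(k)})\le6\delta$ for all $k\ge11\sqrt\nu\,\kappa\log(6\kappa)$.

*Proof.* By (2), $\Phi_\delta(m^{(k)})$ is non-increasing. So all iterates, and $m_\delta^*$, lie in $\mathbb B$. Put $\eta_k:=e_\delta(m^{(k)})$ and $W_k:=W_\delta(m_\delta^*,m^{(k)})$. Fix $k$ and abbreviate

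$$f=m^{(k)},\quad f^+=m^{(k+1)},\quad u=f^+-f,\quad v=m_\delta^*-f^+,$$
$$g=\nabla F_\delta(f),\quad B=B(f),\quad r=|u|_f,\quad\Delta=\eta_k-\eta_{k+1}.$$

Note that $\|g\|\le L+\delta/R\le2L$. The optimality condition for (3) reads

$$H(f^+)\le H(m)+(g+Bu)^\top(m-f^+)\quad\text{for all }m\in\mathcal C.\tag{10}$$

We first show that the step is short in the local norm. With $m=f$, (10) gives

$$u^\top Bu\le-g^\top u+H(f)-H(f^+)\le3L\|u\|.$$

The left side equals $9LRr^2/\sqrt\nu$, and $\|u\|\le Rr/\sqrt\nu$ by (8). Hence $r\le1/3$. The first inequality of the display, combined with (2), also gives

$$\Delta\ge u^\top Bu/2=\beta tr^2/2.\tag{11}$$

Next we take $m=m_\delta^*$ in (10) and add (2). This yields

$$\eta_{k+1}+W_k\le u^\top Bu/2+u^\top Bv\le\Delta+\beta\,u^\top D^2F_\delta(f)v.\tag{12}$$

The last term almost telescopes. Indeed, the three-point identity

$$W_k=W_{k+1}+W_\delta(f^+,f)+\bigl(\nabla F_\delta(f^+)-\nabla F_\delta(f)\bigr)^\top v$$

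and (S2) imply

$$u^\top D^2F_\delta(f)v\le W_k-W_{k+1}+\tfrac32\,tr^2|v|_f .$$

Since $\|v\|\le2R$, (8) gives $\frac32|v|_f\le3\sqrt{2\nu}\,\kappa\le\beta/2$. By (11) the remainder is therefore at most $\Delta$. Inserting this into (12) and adding $\Delta$, we obtain

$$\eta_k+W_k\le V_k-V_{k+1},\qquad\text{where }V_k:=(\beta+2)\eta_k+\beta W_k .$$

The left side is at least $V_k/(\beta+2)$, and $\beta+2\le11\sqrt\nu\,\kappa$. Consequently

$$V_k\le(\beta+2)(\eta_0+W_0)\exp\Bigl(-\frac k{11\sqrt\nu\,\kappa}\Bigr).\tag{13}$$

Finally,

$$\eta_0+W_0=\nabla F_\delta(m^{(0)})^\top(m^{(0)}-m_\delta^*)+H(m^{(0)})-H(m_\delta^*)\le6LR.\tag{14}$$

This proves the first assertion. The second follows from the strong convexity in (7), and the last from Theorem 1(iii). $\square$

**Remark 1.** The hypothesis on $\mathbb B$ is automatic if $\mathcal C\subset\mathbb B$. In the setting of BDMS, where $H=0$, $F$ is coercive and $\mathcal C$ is arbitrary, choose $R$ such that $\{m\in\mathcal C:F(m)\le F(m^{(0)})\}$ lies in the interior of $\mathbb B$. Then the hypothesis holds for all sufficiently small $\delta$. For $F$ exceeds $F(m^{(0)})$ by a positive margin on $\mathcal C\cap\partial\mathbb B$. By uniform convergence the same is eventually true for $F_\delta$, so its convex level set cannot leave $\mathbb B$.

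**Remark 2.** By (7), the scalar weights $B=(2L^2/\delta)I$ are admissible too. For them the known bound of Beck & Teboulle (2009, Theorem 3.1) gives $e_\delta(m^{(k)})\le4\kappa^2\delta/k$. Taking the better of the two schemes, with $\delta=\varepsilon/6$, proves the upper bound in (4).

## 3.2 Decreasing $\delta$ and the number of iterations

The complete GIRLS algorithm replaces $\delta$ by $\delta/2$ after $k(\delta)$ steps and continues from the current point. BDMS choose $k(\delta)$ by an empirical rule. The following choice has a guarantee, and it replaces the factor $\log\kappa$ of Theorem 2 by $\log(2\nu)$.

**Theorem 3.** (Rate of the complete algorithm).

Let $\mathcal C\subset\mathbb B$. Run (3) with the weights (5) for $\delta=LR,\ LR/2,\ LR/4,\dots$, taking

$$k(\delta):=\bigl\lceil210\sqrt\nu\,\log(2\nu)\,LR/\delta\bigr\rceil$$

steps at each stage. Then, for every $n\ge1$ and every starting point in $\mathcal C$, the $n$-th iterate $m_n$ overall satisfies

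$$e_0(m_n)\le7000\,\sqrt\nu\,\log(2\nu)\,LR/n .$$

*Proof.* Put $S_\delta(m):=e_\delta(m)+W_\delta(m_\delta^*,m)$. We show by induction that each stage starts at a point $m$ with

$$e_\delta(m)\le6\delta,\qquad S_\delta(m)\le12000\,\nu^2\delta.\tag{15}$$

For $\delta=LR$ this follows from (14). By (13), a stage multiplies $S_\delta$ by at most $\frac{11}9(2\nu)^{-19}$. So a stage that starts with (15) ends with $S_\delta\le\delta/(20\nu)$. It remains to deduce (15) from $S_{2\delta}(m)\le\delta/(10\nu)$.

On $\mathbb B$ we have

$$\tfrac12(F+F_{2\delta})-2\delta\log2\le F_\delta\le\tfrac12(F+F_{2\delta}).$$

The upper bound is immediate from (5), and the lower bound is (9) with $z=z_{2\delta}$. Apply the upper bound at $m$ and the lower bound at $m_\delta^*$. With Theorem 1(iii) for $2\delta$ this gives

$$e_\delta(m)+\tfrac12e_{2\delta}(m_\delta^*)\le\tfrac12e_0(m)+\tfrac12e_{2\delta}(m)+2\delta\log2\le6\delta.\tag{16}$$

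Let $t'=2\delta/\nu$, and let $|\cdot|$ be the local norm of $F_{2\delta}/t'$ at $m_{2\delta}^*$. By optimality, $W_{2\delta}(\cdot,m_{2\delta}^*)\le e_{2\delta}$ on $\mathcal C$. Since $e_{2\delta}(m)\le t'/20$, (S1) gives $|m-m_{2\delta}^*|\le1/2$. Since $r-\log(1+r)\ge(r-1)/2$, (S1) and (16) give $t'|m_\delta^*-m_{2\delta}^*|\le26\delta$. The three-point identity and (S2) now yield

$$W_{2\delta}(m_\delta^*,m)\le W_{2\delta}(m_\delta^*,m_{2\delta}^*)+W_{2\delta}(m_{2\delta}^*,m)+t'|m_\delta^*-m_{2\delta}^*|\le39\delta .$$

To pass from $W_{2\delta}$ to $W_\delta$, fix any point of $\mathbb R^d$ and let $z,\tilde z$ be the maximizers in (5) for $\delta$ and $2\delta$. Then $\nabla\psi(z)=2\nabla\psi(\tilde z)$, so monotonicity of $\nabla\psi$ implies $\nabla\psi(\tilde z)^\top(z-\tilde z)\ge0$.

Let $\|w\|_z\le1$ in the local norm of $\psi$, with the sign of $w$ chosen such that $\nabla\psi(\tilde z)^\top w\ge0$. Then $z+w\in K$ by (S2). Applying (S4) to $z$ and to $z+w$ gives $\|w\|_{\tilde z}\le12\nu$. Hence $D^2\psi(\tilde z)\preceq144\nu^2D^2\psi(z)$, and (6) shows that $D^2F_\delta\preceq288\nu^2D^2F_{2\delta}$ everywhere. Thus $W_\delta(m_\delta^*,m)\le288\cdot39\,\nu^2\delta$, which together with (16) proves (15).

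During the stage with parameter $\delta$ we have $e_\delta\le6\delta$, and therefore $e_0\le16\delta$. At most $424\sqrt\nu\log(2\nu)LR/\delta$ steps are taken up to the end of that stage. The assertion follows. $\square$

# 4 Lower bounds for quadratic majorization

A *scheme* is a regular functional $\tilde F$ together with a quadratic approximation from above, with weights $B(f)$ for $f\in\mathbb B$. It may depend on $F,L,R,\varepsilon$, but not on $\mathcal C$ or $H$, and it is the same in every step. We assume no relation between $\tilde F$ and $F$ other than the following guarantee:

**(P)** For every line segment $\mathcal C\subset\mathbb B$ and every $m^{(0)}\in\mathcal C$, the iteration (3) yields $e_0(m^{(N)})\le\varepsilon$.

**Theorem 4.** (Lower bounds).

There is a universal constant $c>0$ with the following property. Let $d\ge2$ and $M=LR/\varepsilon\ge1/c$. For each of the statements below there is a convex, coercive, $L$-Lipschitz functional $F$ on $\mathbb R^d$ for which it holds for all schemes.

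(a) If (P) holds for $H=0$, then $N\ge cM$.

(b) Suppose that (P) holds for $H=0$, and that $B(f)\preceq2B(f')$ whenever $\|f-f'\|\le hR$, where $0<h\le1/2$ and $\log(1/h)\le c\min\{d,M^2\}$. Then $N\ge cM\min\{\sqrt d,M\}$.

(c) If (P) holds for all convex $L$-Lipschitz $H$ on $\mathcal C$, then $N\ge cM\min\{\sqrt d,M\}/\log M$.

Part (c) is the lower bound in (4). By (S2) and (8), the weights (5) satisfy the continuity condition in (b) with $h=(5\sqrt\nu\kappa)^{-1}$.

We first describe the functional. For (a) let $n=1$. For (b) and (c) let $n+1=\min\{d,\lfloor(M/10^7)^2\rfloor\}$. After rescaling we may assume that $L=\sqrt3$ and $R=4\sqrt{n+1}$, so that

$$\varepsilon=4\sqrt{3(n+1)}/M\le10^{-6}.$$

For $m=(x,s,x')\in\mathbb R^n\times\mathbb R\times\mathbb R^{d-n-1}$ define

$$F(m):=(\|x\|_\infty-1)_++|s+4|+\|x'\|.$$

We work in the subspace $x'=0$ and drop $x'$. Let $Q=[-4,4]^{n+1}\subset\mathbb B$ and $Q_0=[-\frac12,\frac12]^{n+1}$. Let $B_x(f)$ be the $x$-block of $B(f)$, and put

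$$\lambda(f):=\partial_s\tilde F(f),\qquad\mu(f):=(\det B_x(f))^{1/n}.$$

**Lemma 1.** *Suppose that (P) holds for $H=0$, and let $f\in Q_0$. Then $\lambda=\lambda(f)>0$ and $\mu(f)\ge\lambda/72$. For all $w\in\mathbb R^n$ and $u=(w,\zeta)$ with $|\zeta|\le32\varepsilon\|w\|_\infty$,*

$$|\nabla_x\tilde F(f)^\top w|\le4\varepsilon\lambda\|w\|_\infty,\qquad u^\top B(f)u\ge\lambda\|w\|_\infty^2/72.\tag{17}$$

*Proof.* For $p,\,p-v\in Q$ we have the implication

$$F(p-v)<F(p)-\varepsilon\quad\Longrightarrow\quad\nabla\tilde F(p)^\top v>0.\tag{18}$$

Otherwise $p$ would be a fixed point of (3) on the segment $[p,p-v]$, contradicting (P). Let $\|w\|_\infty=1$. Applying (18) at $f$ with $v=(0,1)$ and $v=(\pm w/2,2\varepsilon)$ gives $\lambda>0$ and the first part of (17).

Now put

$$p_1=f+(0,\tfrac12),\qquad p_2=p_1+(3w,12\varepsilon),\qquad p_3=f+6u.$$

Convexity gives $\tilde F(p_1)\ge\tilde F(f)+\lambda/2$. By (18) at $p_1$ with $v=(w/2,2\varepsilon)$ and convexity, $\tilde F(p_2)\ge\tilde F(p_1)$. For $v=p_3-p_2$ we have $F(p_2)-F(p_2-v)\ge1-204\varepsilon>\varepsilon$, so in the same way $\tilde F(p_3)\ge\tilde F(p_2)$. The majorization property at $f$ yields

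$$18\,u^\top B(f)u\ge\lambda/2-6\nabla\tilde F(f)^\top u\ge\lambda/2-216\varepsilon\lambda\ge\lambda/4 .$$

This proves (17). For $\zeta=0$ it shows that the diagonal entries of $B_x(f)^{-1}$ are at most $72/\lambda$. Hadamard's inequality gives $\mu(f)\ge\lambda/72$. $\square$

So every majorant is steep in most directions, although $F$ is affine on $Q_0$. To make this precise, fix $\sigma\in\{0,4\varepsilon\}$. For $x_0,w\in[-\frac14,\frac14]^n$ put $u=(w,-\sigma)$ and consider the segment $f(\tau)=(x_0,0)+\tau u$, $0\le\tau\le1$, which lies in $Q_0$. Write

$$b(\tau):=u^\top B(f(\tau))u,\qquad\gamma(\tau):=\nabla\tilde F(f(\tau))^\top u,\qquad\theta:=1/2100 .$$

**Lemma 2.** *If $x_0$ and $w$ are independent and uniformly distributed on $[-\frac14,\frac14]^n$, then for each $\tau$,*

$$\mathbb P\bigl(b(\tau)<\theta n\,\mu(f(\tau))\bigr)\le e^{-n}.$$

*Proof.* For fixed $f$, completing the square shows that the set of all $w$ with $u^\top B(f)u<\theta n\mu(f)$ lies in a translate of $\{w:w^\top B_x(f)w<\theta n\mu(f)\}$. This ellipsoid has the volume of a Euclidean ball of radius $\sqrt{\theta n}$, which is at most $(2\pi e\theta)^{n/2}$.

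The pair $(x_0+\tau w,w)$ has density at most $4^n$, and its first component lies in a cube of volume one. So the probability is at most $(32\pi e\theta)^{n/2}\le e^{-n}$. $\square$

*Proof of Theorem 4.* Below, $c'$ denotes positive universal constants. In (b) and (c), $n/\varepsilon$ is of order $M\min\{\sqrt d,M\}$.

(a) Let $\sigma=4\varepsilon$, let $\mathcal C$ be a segment as above with $\|w\|_\infty\ge1/8$, and start at $\tau=0$. An error of at most $\varepsilon$ requires $\tau\ge3/4$. Each step changes $\tau$ by at most $|\gamma|/b$. By Lemma 1, $|\gamma|\le5\varepsilon\lambda$ and $b\ge\lambda/4608$. Hence

$$N\ge c'/\varepsilon.\tag{19}$$

This holds for every $n$, and for $n=1$ it proves (a).

(b) Again let $\sigma=4\varepsilon$. Choose at most $2/h$ grid points in $[0,1]$ such that every $\tau$ is within $h$ of one of them. For small $c$ we have $2/h<e^n$. By Lemma 2 there is a segment with $b\ge\theta n\mu$ at all grid points.

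Since $\|u\|\le R$, the continuity condition gives $b\ge\theta n\mu/4\ge\theta n\lambda/288$ on the whole segment. Each step is then at most $1440\varepsilon/(\theta n)$, and $N\ge c'n/\varepsilon$.

(c) Without a continuity condition the iterates might keep landing on the rare points where $b$ is small. We choose $H$ so as to prevent this.

First, $1/2\le\lambda(f)\le3/2$ on $Q_0$. If $\lambda(f)>3/2$, then $f$ is a fixed point for $H=-3s/2$ on $[f,f+(0,1)]$. If $\lambda(f)<1/2$, it is a fixed point for $H=-s/2$ on $[f-(0,1),f]$. In both cases $e_0(f)=1/2$, contradicting (P).

Now let $\sigma=0$. The event $\|w\|_\infty\ge1/8$ has probability at least $1/2$. By Lemmas 1 and 2 and Fubini's theorem, there is a segment $\mathcal C$ with $\|w\|_\infty\ge1/8$ for which the open set

$$U_0:=\{\tau\in(0,1):b(\tau)<\theta n/144\}$$

has measure $|U_0|\le2e^{-n}$. On this segment $F$ is constant, $|\gamma|\le3\varepsilon/2$ and $b\ge1/9216$.

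Put $X:=n/\varepsilon$, so that $10^6\le X\le M^2$. We have to show that $N\ge c'X/\log X$. We may assume $N\le X$ and, by (19), $n\ge3\log X$. Let $J:=\lfloor(n/\log X-3)/2\rfloor$. Then

$$X^{2J+3}\le e^n,\qquad J+2\ge n/(3\log X).$$

Define open sets $U_0\subset U_1\subset\dots\subset U_J$ in $\mathbb R$ as follows: $U_{j+1}$ is the union of the intervals $(a-6N(a'-a),\,a')$ over all components $(a,a')$ of $U_j$. Then

$$|U_J|\le2e^{-n}(7N)^J\le X^{-2}.$$

Starting from $\tau_0=0$, we define

$$\tau_{k+1}=\tau_k+\frac{\sigma_k-\gamma(\tau_k)}{b(\tau_k)},\qquad\sigma_k\in\Bigl[4\varepsilon-\frac{(k+1)\varepsilon}N,\ 4\varepsilon-\frac{k\varepsilon}N\Bigr],\tag{20}$$

and stop at the first index $k^*$ with $\tau_{k^*}>1/2$ or $k^*=N$. Every step is positive and at most $6\varepsilon/b(\tau_k)\le55296\,\varepsilon$, so $\tau_{k^*}<1$.

As $\sigma_k$ varies, $\tau_{k+1}$ fills an interval $I_k$ of length $\varepsilon/(Nb(\tau_k))$, and $I_k\subset(\tau_k,\tau_k+6N|I_k|]$. Call the index $k$ *fast* if $b(\tau_k)<\theta n/144$. We have two ways of steering the sequence.

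- If $k$ is fast, then $|I_k|>X^{-2}\ge|U_J|$. So we can choose $\tau_{k+1}\notin U_J$.
- If $\tau_k\notin U_{j+1}$, we can choose $\tau_{k+1}\notin U_j$. Otherwise $I_k$ would lie in one component of $U_j$, which would imply $\tau_k\in U_{j+1}$.

After each fast index we use the first option once and then the second $J$ times. All other choices are arbitrary. In this way a fast index is followed by $J+1$ indices that are not fast. Therefore

$$\tau_{k^*}\le55296\,\varepsilon\Bigl(1+\frac N{J+2}\Bigr)+\frac{864\,\varepsilon N}{\theta n}.\tag{21}$$

Let $\tau\mapsto H(f(\tau))$ be continuous and piecewise linear, with slope $-\sigma_k$ on $(\tau_k,\tau_{k+1})$ and with the last slope continued up to $\tau=1$. The $\sigma_k$ are non-increasing, so $H$ is convex, and its Lipschitz constant is at most $32\varepsilon\le L$. Since $-\sigma_k$ is a subgradient at $\tau_{k+1}$, (20) shows that $f(\tau_0),\dots,f(\tau_{k^*})$ are exactly the iterates (3).

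Moreover $e_0(f(\tau))\ge3\varepsilon(1-\tau)>\varepsilon$ for $\tau\le1/2$. Thus (P) forces $\tau_{k^*}>1/2$, and (21) gives

$$N\ge c'\min\{J+2,\,n\}/\varepsilon\ge c'X/(3\log X).\qquad\square$$

**Remark 3.** Theorem 4 concerns a fixed regularization, as does Theorem 2 of BDMS. It makes no claim about algorithms that change the regularization between steps. For $H=0$ we do not know whether the factor $\sqrt d$ remains necessary without the continuity condition in (b). The logarithmic gap in (4) is also open.

# 5 Regularization and quadratic approximation for regression problems

The barrier used in Theorem 1(i) is in general expensive to evaluate. In the following cases a representation is explicit. Let $r(m)=Y-\mathbf Xm\in\mathbb R^p$ be a vector of residuals, and let $\|\mathbf X\|$ be the spectral norm.

**$L^1$-regression and total variation penalties.** Let $F(m)=\sum_i|r_i(m)|$, where weighted differences of $m$ may be included among the residuals. Take

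$$K=[-1,1]^p,\quad\ell(z,m)=z^\top r(m),\quad\varphi(z)=-\sum_i\log(1-z_i^2),\quad T(z)=z/\sqrt p.$$

Then $\nu=p$ and $L=\sqrt p\,\|\mathbf X\|$. The maximization in (5) separates, and $E_\delta=\sum_ih_t(r_i)$ with

$$h_t(r)=\max_{|z|<1}\{zr+t\log(1-z^2)-tz^2/2\}.$$

Hence $B(f)=\beta\bigl(\mathbf X^\top\operatorname{diag}\bigl(h_t''(r_i(f))\bigr)\mathbf X+\delta R^{-2}I\bigr)$. For $H=0$ each step is a weighted ridge regression on $\mathcal C$. The linear term that distinguishes quantile regression from $L^1$-regression can be placed in $H$.

**Chebyshev regression.** Let $F(m)=\max_ir_i(m)$, with each residual included with both signs. Take for $K$ the unit simplex, regarded as a body in its affine hull, and

$$\ell(z,m)=z^\top r(m),\qquad\varphi(z)=-\sum_i\log z_i,\qquad T(z)=z.$$

Then $\nu=p$ and $L=\|\mathbf X\|$. Evaluating $E_\delta$ is a separable concave problem with one linear constraint.

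In both cases, for every closed convex $\mathcal C\subset\mathbb B$, Theorem 3 bounds the error after $n$ steps by $O(\sqrt p\,\log(2p)\,LR/n)$.
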